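# Minimax Feature Extraction with Side Information from Sublinearly Many Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— The nested H-score of Xu and Zheng recovers the leading modes of the dependence between data X and a label Y given side information S. Its guarantee assumes a known joint distribution, and auxiliary features wide enough to carry all the dependence between X and S. We introduce the matched H-score, which recovers the same features of X from samples and uses no auxiliary features. When the feature dimension is at least the rank of the conditional dependence, its error is minimax optimal up to a factor $O(\log^{1/4}|\mathcal X|)$. For a fixed data alphabet and accuracy, the optimal sample size is then of order $|\mathcal S|^{6/7}|\mathcal Y|^{2/7}+(|\mathcal S||\mathcal Y|)^{2/3}$, whereas the nested H-score requires order $|\mathcal S||\mathcal Y|$.**

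## I. Introduction

A feature that will be combined with side information should describe only what the side information leaves unexplained. Xu and Zheng [1] made this precise by separating the dependence between X and (S, Y) into a Markov component and a conditional component. Their main theorem states that maximizing the nested H-score yields the top modes of the conditional component, provided that auxiliary features can represent the Markov component exactly. Nesting has since been extended to general dependence decompositions [2], to linear operators [3], and to several encoding nodes [4].

These characterizations concern the distribution on which the score is evaluated, and in training that distribution is the empirical one. The difference matters when S takes many values, as a user or device identifier does. Most pairs (s, y) are then seen rarely or never, and their sampling noise resembles conditional dependence. For two variables, there are sample complexity bounds with known marginals [5] and error exponents on fixed alphabets [6]. Neither determines the cost of a large side-information alphabet.

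In this paper, we strengthen the theorem of [1] to a finite-sample guarantee with no condition on the Markov component. Our objective, the *matched H-score*, is computed from quadruples of samples that share their side information, and it is consistent for every feature dimension. When the dimension suffices to hold all conditional modes, it needs polynomially fewer samples than the nested H-score. We prove a matching lower bound for all learning methods, and we show that the gain is lost for smaller dimensions. We assume no weak dependence, no spectral gap, and no knowledge or regularity of $P_{S,Y}$.

Several ingredients come from distribution testing. Canonne, Diakonikolas, Kane, and Stewart [7] found the exponents 6/7 and 7/8 for conditional independence testing, using fourth-order statistics and priors with three matching moments. The exponents 2/3 and 3/4, and the hiding of light symbols among heavy ones, appear in closeness testing [8]. Related bounds for conditional mutual information are given in [9]. These tests decide whether dependence is present, while here we must find the subspace that carries it. Recovery of only one side of a matrix is studied in [10], and multiplying independent estimates to remove bias is the idea of double cross-fitting [11].

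## II. Notations

### A. Conditional Dependence

All alphabets are finite, with $|\mathcal X|\ge2$. We call $z=(s,y)$ a *cell* and $s$ its *stratum*, write $Z=(S,Y)$, and discard cells of probability zero. Norms of joint functions are taken under $P_XP_Z$, and $(f\otimes g)(x,z)\triangleq f^{\mathrm T}(x)g(z)$. The Markov and conditional components are

$$\bar\gamma(x,s)\triangleq\frac{P(x|s)}{P(x)}-1,\qquad \gamma(x,z)\triangleq\frac{P(x|z)-P(x|s)}{P(x)}=\sum_{i=1}^K\sigma_if_i^*(x)g_i^*(z).$$

The last expression is the modal decomposition, with $1\ge\sigma_1\ge\dots\ge\sigma_K>0$. The rank of $\bar\gamma$ is denoted by $\bar K$.

### B. Nested H-score

Let $\Lambda_f\triangleq\mathbb E[ff^{\mathrm T}]$ and $\mathscr H(f,g)\triangleq\mathbb E[f^{\mathrm T}g]-\mathbb E[f]^{\mathrm T}\mathbb E[g]-\frac12\operatorname{tr}(\Lambda_f\Lambda_g)$. For $\lambda>0$, $\bar k$-dimensional features $\bar f(x),\bar g(s)$, and $k$-dimensional features $f(x),g(z)$, the nested H-score is

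$$\mathscr H_{\mathsf C}\triangleq\mathscr H(\bar f,\bar g)+\lambda\,\mathscr H\left(\begin{bmatrix}\bar f\\ f\end{bmatrix},\begin{bmatrix}\bar g\\ g\end{bmatrix}\right).$$

**Fact 1** ([1, Theorem 2]). *If $\bar k\ge\bar K$, then $\mathscr H_{\mathsf C}$ is maximized exactly when $\bar f\otimes\bar g=\bar\gamma$ and $f\otimes g$ is a best approximation of $\gamma$ of rank at most $k$.*

### C. Learning Error

We measure a feature $f\colon\mathcal X\to\mathbb R^k$ by the conditional analogue of the error in [6],

$$\Delta(f)\triangleq\min_g\|\gamma-f\otimes g\|^2-\sum_{i>k}\sigma_i^2\in[0,k].$$

Thus $\Delta(f)=0$ exactly when $f$ is part of a maximizer in Fact 1.

The learner receives $n$ independent samples from $P$ and a number $p>0$ with $\min_xP(x)\ge p$. Let $\mathcal P$ be the class of all such distributions, and $\mathcal P_j$ the subclass with $K\le j$. We set

$$N\triangleq|\mathcal S||\mathcal Y|,\quad \nu\triangleq np,\quad \kappa\triangleq\log(2|\mathcal X|),\quad \alpha\triangleq\frac{|\mathcal S|}k,\quad \beta\triangleq\frac Nk,$$

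and assume $1\le k\le|\mathcal X|\wedge N$, where $\wedge$ denotes the minimum. Our rates are expressed through $r\triangleq r_1+r_2$, where

$$r_1(w)\triangleq\alpha^{1/2}\beta^{1/4}(\alpha\wedge w)^{1/8},\qquad r_2(w)\triangleq\beta^{1/2}(\beta\wedge w)^{1/4}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## III. Learning Algorithm

### A. Matched H-score

Put $n_0\triangleq n/50$. Cut four consecutive batches from the data, with independent Poisson sizes of means $n_0,8n_0,8n_0,8n_0$. If the sizes add up to more than $n$, leave all batches empty. Let $n_z^{(j)}$ and $n_s^{(j)}$ be the cell and stratum counts in batch $j$.

A stratum is *dropped* if $n_s^{(3)}\wedge n_s^{(4)}<n_s^{(1)}$. Set $q_z\triangleq0$ in dropped strata, and $q_z\triangleq n_z^{(1)}\wedge n_z^{(2)}$ elsewhere. For each cell $z=(s,y)$, form $q_z$ quadruples $(i_1,i_2,i_3,i_4)$, with $i_j$ in batch $j$, such that

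$$Z_{i_1}=Z_{i_2}=z,\qquad S_{i_3}=S_{i_4}=s.$$

We visit the cells in a fixed order and always take the earliest unused indices. The quadruples are therefore disjoint, and the labels in batches 3 and 4 are never read.

**Definition 1.** *Let $\hat g_z$ and $\hat g_z'$ be the averages of $f(X_{i_1})-f(X_{i_3})$ and $f(X_{i_2})-f(X_{i_4})$ over the quadruples of $z$. The matched H-score is*

$$\mathscr H_{\mathsf Q}(f)\triangleq\frac1{n_0}\sum_{z\colon q_z\ge1}\rho_sq_z\,\hat g_z^{\mathrm T}\hat g_z'-\frac12\operatorname{tr}\big(\hat\Lambda_f^2\big).$$

*Here $\hat\Lambda_f$ is computed from all $n$ samples. The weight $\rho_s$ equals $\rho\triangleq\sqrt{(\beta\wedge\kappa\nu)/(\alpha\wedge\kappa\nu)}$ if $n_s^{(1)}=1$, and equals 1 otherwise.*

Both $\hat g_z$ and $\hat g_z'$ are unbiased for $\mathbb E[f|z]-\mathbb E[f|s]$. The Markov component thus cancels without being modeled.

### B. Performance Guarantee

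Our main result, proved in Appendix B, is as follows.

**Theorem 1.** *Let $\nu\ge\kappa^3$, and let $\hat f$ be any maximizer of $\mathscr H_{\mathsf Q}$ over $k$-dimensional features. For every $P\in\mathcal P$,*

$$\mathbb E\,\Delta(\hat f)\lesssim\frac N\nu+k\sqrt{\frac\kappa\nu}.\tag{1}$$

*For every $P\in\mathcal P_k$,*

$$\mathbb E\,\Delta(\hat f)\lesssim k\cdot\frac{r(\kappa\nu)}\nu.\tag{2}$$

Letting $n\to\infty$ in (1) recovers the features $f$ of Fact 1, whatever the value of $\bar K$. The bound (2) can be small even when most strata are absent from the data. Rare cells then receive too little weight in $\mathscr H_{\mathsf Q}$. However, every $\gamma(\cdot,z)$ lies in the same $K$-dimensional space, so the wrong weights introduce no wrong directions.

## IV. Fundamental Limits

Throughout this section we assume

$$|\mathcal X|\wedge|\mathcal S|>6k,\qquad|\mathcal Y|\ge2,\qquad p\le\frac1{3|\mathcal X|},\qquad\nu\ge1.\tag{3}$$

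Infima range over all, possibly randomized, methods that return a $k$-dimensional feature. Appendix C establishes the converse to (2).

**Theorem 2.** *We have*

$$\inf_{\hat f}\sup_{P\in\mathcal P_k}\mathbb E\,\Delta(\hat f)\gtrsim k\left(1\wedge\frac{r(\nu)}\nu\right).$$

Since $r(\kappa\nu)\le\kappa^{1/4}r(\nu)$, the two theorems agree up to a factor $O(\kappa^{1/4})$. They agree up to a constant if $|\mathcal X|$ is bounded or $\nu\ge N/k$.

The nested H-score does not attain this rate. To satisfy the condition of Fact 1 on all of $\mathcal P_k$, one must take $\bar k\ge(|\mathcal X|\wedge|\mathcal S|)-1$. Appendix D treats this choice.

**Proposition 1.** *Let $\bar k\ge(|\mathcal X|\wedge|\mathcal S|)-1$ and $\lambda>0$. If $\hat f$ is taken from any maximizer of the empirical nested H-score, then*

$$\sup_{P\in\mathcal P_k}\mathbb E\,\Delta(\hat f)\gtrsim k\wedge\frac N\nu.$$

Solving these bounds for $n$ gives the sample complexity.

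**Corollary 1.** *Fix $|\mathcal X|$, $k$, and $p$. For all sufficiently small $\varepsilon$, the number of samples needed for expected error $\varepsilon$ on $\mathcal P_k$ is of order*

$$\min\left\{\frac{|\mathcal S|^{7/8}|\mathcal Y|^{1/4}}{\varepsilon},\frac{|\mathcal S|^{6/7}|\mathcal Y|^{2/7}}{\varepsilon^{8/7}}\right\}+\min\left\{\frac{N^{3/4}}\varepsilon,\frac{N^{2/3}}{\varepsilon^{4/3}}\right\}.$$

*The matched H-score attains this order, while the nested H-score of Proposition 1 needs $\Omega(N/\varepsilon)$ samples.*

The hypothesis $K\le k$ in (2) cannot be omitted. Appendix E shows this by moment matching, in the manner of [12], [13].

**Proposition 2.** *We have*

$$\inf_{\hat f}\sup_{P\in\mathcal P_{2k}}\mathbb E\,\Delta(\hat f)\gtrsim\frac{k\wedge(N/\nu)}{\log^6(2\nu)}.$$

**Remark 1.** *The saving concerns the feature $f$ computed by the encoding node. We claim no saving for the table $g$, which has an entry for every cell. We also do not claim that (1) is optimal up to constants.*

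## Appendix

### A. Matrix Form and Auxiliary Results

For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms, and $\operatorname{sym}A\triangleq(A+A^{\mathrm T})/2$. The sum $\|A\|_{(k)}$ of the $k$ largest singular values is at most each of $k\|A\|$, $\sqrt k\|A\|_{\mathrm F}$, and $\|A\|_*$. If $R$ has rank at most $k$, then $|\operatorname{tr}(RA)|\le\|R\|\|A\|_{(k)}$.

**Fact 2** ([14, Theorem I]). *Let $A_i$ be independent centered $|\mathcal X|\times|\mathcal X|$ matrices, and let $v=\max\{\|\sum\mathbb EA_iA_i^{\mathrm T}\|,\|\sum\mathbb EA_i^{\mathrm T}A_i\|\}$. Then*

$$\mathbb E\Big\|\sum A_i\Big\|\lesssim\sqrt{\kappa v}+\kappa\big(\mathbb E\max_i\|A_i\|^2\big)^{1/2}.$$

**Fact 3** ([15, Corollary 3.3]). *For a fixed symmetric $H$ and a random symmetric $T$, we have $\mathbb E\operatorname{tr}e^{H+T}\le\operatorname{tr}\exp(H+\log\mathbb Ee^T)$.*

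**Lemma 1.** *Let $T_i$ be independent symmetric operators on a $K$-dimensional space, with $\log\mathbb Ee^{T_i}\preceq R_i$. For any random $A$ with $0\preceq A\preceq I$, which may depend on the $T_i$,*

$$\mathbb E\operatorname{tr}\Big[A\sum_i(T_i-R_i)\Big]\le K.$$

*Proof.* Let $H=\sum_i(T_i-\log\mathbb Ee^{T_i})$. The trace is at most $\operatorname{tr}(AH)\le\operatorname{tr}e^H$. Applying Fact 3 to each $T_i$ in turn gives $\mathbb E\operatorname{tr}e^H\le K$. □

Identify $f$ with the matrix $F$ whose rows are $\sqrt{P(x)}f^{\mathrm T}(x)$. Let $V$ be its range and $\Pi_V$ the orthogonal projection onto $V$. With $e_x$ the standard basis vectors, define

$$\phi(x)\triangleq\sqrt{\frac p{2P(x)}}\,e_x,\qquad c_z\triangleq\mathbb E[\phi|z]-\mathbb E[\phi|s],\qquad W\triangleq\sum_zt_zc_zc_z^{\mathrm T},$$

where $t_z\triangleq n_0P(z)$. Also put $t_s\triangleq n_0P(s)$ and $\nu_0\triangleq n_0p/2=\nu/100$.

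We have $\|\phi(x)-\phi(x')\|\le1$, so $\|c_z\|\le1$. The vector $c_z$ represents $\sqrt{p/2}\,\gamma(\cdot,z)$. Hence the $c_z$ span a space $\mathcal C$ of dimension $K$, the nonzero eigenvalues of $W$ are $\nu_0\sigma_i^2$, and

$$\nu_0\Delta(f)=\|W\|_{(k)}-\operatorname{tr}(\Pi_VW).\tag{4}$$

For the analysis, extend the data to an infinite sequence so that the batches always fit. All cell counts are then independent Poisson variables. Let $\mathcal G$ be generated by the batch sizes, the cells observed in batches 1 and 2, and the strata observed in batches 3 and 4.

Given $\mathcal G$, the differences $\phi(X_{i_1})-\phi(X_{i_3})$ and $\phi(X_{i_2})-\phi(X_{i_4})$ of all quadruples are independent. Those of cell $z$ have mean $c_z$ and covariance $\Sigma_z=\operatorname{Cov}(\phi|z)+\operatorname{Cov}(\phi|s)$, where

$$\operatorname{tr}\Sigma_z\le1,\qquad\sum_zt_z\Sigma_z\preceq2\nu_0I.$$

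Write their two averages as $c_z+\zeta_z/\sqrt{q_z}$ and $c_z+\zeta_z'/\sqrt{q_z}$, with $\zeta_z=\zeta_z'=0$ if $q_z=0$. Let $B,\Xi,\Xi'$ have columns $\sqrt{\rho_sq_z}\,c_z$, $\sqrt{\rho_s}\,\zeta_z$, and $\sqrt{\rho_s}\,\zeta_z'$. Put

$$\hat W\triangleq\operatorname{sym}\big[(B+\Xi)(B+\Xi')^{\mathrm T}\big],\qquad\hat D\triangleq\operatorname{diag}\big(\hat P(x)/P(x)\big),$$

where $\hat P$ is the empirical distribution of the first $n$ samples.

**Lemma 2.** *Let $\nu\ge\kappa^3$.*

*(i) For $A_z=\Sigma_z$ or $A_z=c_zc_z^{\mathrm T}$, we have $\mathbb E\|\sum_z(n_z^{(1)}-t_z)A_z\|\lesssim\sqrt{\kappa\nu}$. In particular, $\mathbb E\|\sum_zn_z^{(1)}A_z\|\lesssim\nu$.*

*(ii) If $N\le|\mathcal X|\nu^2$ and $\mathcal I$ is a $\mathcal G$-measurable set of at most $J$ cells, then*

$$\mathbb E\Big\|\sum_{z\in\mathcal I}\zeta_z\zeta_z'^{\mathrm T}\Big\|_{(k)}\lesssim\sqrt{kJ}\wedge k\sqrt{\kappa\nu}.$$

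*Proof.* (i) Condition on the size $n_1$ of batch 1. By Fact 2, the expected deviation of $\sum_zn_z^{(1)}A_z$ from its conditional mean is $O(\sqrt{\kappa\nu n_1/n_0}+\kappa)$. That mean is within $|n_1-n_0|\nu/n_0$ of $\sum_zt_zA_z$, and $\mathbb E|n_1-n_0|\le\sqrt{n_0}$. Since $\nu\le50n_0$, the claim follows.

(ii) Given $\mathcal G$, the summands are independent and centered, with mean squared Frobenius norm at most 1. This gives the bound $\sqrt{kJ}$.

For the other bound, apply Fact 2 given $\mathcal G$, with $v\le\|\sum_zn_z^{(1)}\Sigma_z\|$. The bounded differences inequality gives $\mathbb E[\|\zeta_z\|^{2l}|\mathcal G]\le(Cl)^l$ for $l\ge1$, and likewise for $\zeta'_z$. Taking $l=\log(eN)$, we obtain

$$\mathbb E\big[\max_z\|\zeta_z\|^2\|\zeta_z'\|^2\,\big|\,\mathcal G\big]\le N^{1/l}(Cl)^2\lesssim(\kappa+\log\nu)^2.$$

By (i), the expected spectral norm is $O(\sqrt{\kappa\nu}+\kappa^2+\kappa\log\nu)$. This is $O(\sqrt{\kappa\nu})$ because $\nu\ge\kappa^3$. □

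### B. Proof of Theorem 1

Let $\mathcal E$ be the event that the batches fit within $n$ samples and $\|\hat D-I\|\le1/2$. Chernoff bounds give

$$\mathbb P(\mathcal E^c)\le e^{-n/6}+2|\mathcal X|e^{-\nu/12}\lesssim1/\nu.$$

Thus $\mathcal E^c$ contributes $O(k/\nu)$ to the error, which both (1) and (2) allow.

On $\mathcal E$, set $\tilde W=\hat D^{-1/2}\hat W\hat D^{-1/2}/\nu_0$ and $\tilde F=\hat D^{1/2}F$. Then

$$2\mathscr H_{\mathsf Q}(f)=\|\tilde W\|_{\mathrm F}^2-\|\tilde W-\tilde F\tilde F^{\mathrm T}\|_{\mathrm F}^2.$$

At a maximizer, $\tilde F\tilde F^{\mathrm T}$ is a best positive semidefinite approximation of $\tilde W$ of rank at most $k$. It retains the largest positive eigenvalues, up to $k$ of them. Therefore

$$\tilde V\triangleq\hat D^{1/2}V\ \text{ maximizes }\operatorname{tr}(\Pi_{\tilde V}\tilde W)\text{ among spaces of dimension at most }k.\tag{5}$$

*1) Proof of (1).* For any space $V_0$ of dimension at most $k$, with orthonormal basis $F_0$, put $R_{V_0}=F_0(F_0^{\mathrm T}\hat DF_0)^{-1}F_0^{\mathrm T}$. By (5), $V$ maximizes $\operatorname{tr}(R_{V_0}\hat W)$. On $\mathcal E$ we have $\|R_{V_0}\|\le2$, and $R_{V_0}-\Pi_{V_0}$ has rank at most $k$ and norm at most $2\|\hat D-I\|$. Comparing $V$ with a top eigenspace of $W$ in (4) yields

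$$\nu_0\Delta(\hat f)\le4\|\hat W-W\|_{(k)}+4k\nu_0\|\hat D-I\|.\tag{6}$$

Fact 2 gives $\mathbb E\|\hat D-I\|\lesssim\sqrt{\kappa/\nu}$.

A stratum with $\rho_s\ne1$ has at most one quadruple, and $1\le\rho\le\sqrt{|\mathcal Y|}$. Replacing every $\rho_s$ by 1 therefore changes $\hat W$ by at most $N$ in nuclear norm. After this replacement, $\hat W-W$ is the symmetric part of

$$\sum_z(n_z^{(1)}-t_z)c_zc_z^{\mathrm T}+\sum_z\sqrt{q_z}(\zeta_z+\zeta_z')c_z^{\mathrm T}+\sum_z\zeta_z\zeta_z'^{\mathrm T}-\sum_z(n_z^{(1)}-q_z)c_zc_z^{\mathrm T}.$$

The first sum has expected spectral norm $O(\sqrt{\kappa\nu})$ by Lemma 2(i). So does the second, by Fact 2 and Lemma 2(i): given $\mathcal G$, it is a sum over quadruples of bounded independent centered terms, with $v\le2\|\sum_zn_z^{(1)}(\Sigma_z+c_zc_z^{\mathrm T})\|$.

The third sum has expected nuclear norm at most $N$. For the fourth, independent Poisson variables $M,M'$ with means $t,8t$ satisfy

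$$\mathbb E[M\mathbf 1\{M'<M\}]\le\mathbb E[M2^{M-M'}]=2te^{-3t}\le1.$$

Applying this once per cell and twice per stratum gives $\mathbb E\sum_z(n_z^{(1)}-q_z)\le3N$. Substituting these bounds in (6) proves (1).

*2) A weighted residual bound.* From now on let $K\le k$. Since $\Delta\le k$, we may assume $r(\kappa\nu)\le\nu$. This implies $\beta\le\nu^2$, so Lemma 2(ii) applies. Define

$$\eta_1=k\sqrt{\alpha\wedge\kappa\nu},\qquad\eta_2=k\sqrt{\beta\wedge\kappa\nu}=\rho\eta_1,\qquad\delta_z=\mathbf 1_{\mathcal E}\operatorname{dist}^2(c_z,\hat DV)\in[0,1].$$

Note that $k\wedge|\mathcal S|\le\eta_1$ and $k\le\eta_2\le N$. We claim that

$$\mathbb E\sum_z\rho_sq_z\delta_z\lesssim\eta_2.\tag{7}$$

Let $Q$ be the projection onto the row space of $B$. It is $\mathcal G$-measurable and has rank at most $k$. With $\bar\Xi=(\Xi+\Xi')/2$ and $G=(B+\bar\Xi)Q=B+\bar\Xi Q$, we have

$$\hat W=GG^{\mathrm T}+E,\qquad E=\operatorname{sym}(\Xi\Xi'^{\mathrm T})-\bar\Xi Q\bar\Xi^{\mathrm T}.$$

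On $\mathcal E$, comparing $\tilde V$ in (5) with the range of $\hat D^{-1/2}G$ gives

$$\|(I-\Pi_{\tilde V})\hat D^{-1/2}G\|_{\mathrm F}^2\le2\|\hat D^{-1/2}E\hat D^{-1/2}\|_{(k)}\le4\|E\|_{(k)}.$$

Since $\hat D^{1/2}\tilde V=\hat DV$, the squared distances of the columns of $G$ from $\hat DV$ add up to at most $6\|E\|_{(k)}$. Passing from $G$ to $B$, we obtain

$$\sum_z\rho_sq_z\delta_z\le12\|\Xi\Xi'^{\mathrm T}\|_{(k)}+14\|\bar\Xi Q\|_{\mathrm F}^2.$$

At most $|\mathcal S|$ cells have both $q_z\ge1$ and $n_s^{(1)}=1$. Applying Lemma 2(ii) to these cells and to the others separately gives $\mathbb E\|\Xi\Xi'^{\mathrm T}\|_{(k)}\lesssim\rho\eta_1+\eta_2$. The columns of $\bar\Xi$ are independent and centered given $\mathcal G$, so

$$\mathbb E\big[\|\bar\Xi Q\|_{\mathrm F}^2\,\big|\,\mathcal G\big]\le\sum_{z\colon q_z\ge1}\rho_sQ_{zz}\le k+\rho(k\wedge|\mathcal S|)\le2\eta_2.$$

This proves (7).

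It remains to replace the random weights in (7) by $t_z$. We use Lemma 1 on $\mathcal C$, taking $A$ to be the compression of $\mathbf 1_{\mathcal E}(I-\Pi_{\hat DV})$, so that $\operatorname{tr}(Ac_zc_z^{\mathrm T})=\delta_z$. Call a stratum *heavy* if $t_s>t_*$ and *light* otherwise, for an absolute constant $t_*$ chosen below.

*3) Heavy strata.* All sums in this step run over heavy strata. Put $a_z=n_z^{(1)}\wedge n_z^{(2)}$ and $\omega_z=t_z(1\wedge t_z)$. The two bounds

$$\mathbb Ee^{-a_z}\le1-\tfrac12(1-e^{-t_z})^2,\qquad\mathbb Ee^{-a_z}\le2e^{-t_z/2}$$

imply $\log\mathbb Ee^{-a_z}\le-c_0\omega_z$ for an absolute $c_0\in(0,1)$. Since $\|c_z\|\le1$, Jensen's inequality gives $\log\mathbb E\exp(-a_zc_zc_z^{\mathrm T})\preceq-c_0\omega_zc_zc_z^{\mathrm T}$. Lemma 1 now yields

$$c_0\,\mathbb E\sum\omega_z\delta_z\le\mathbb E\sum a_z\delta_z+k.\tag{8}$$

To account for dropped strata, consider the independent operators

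$$T_s=(\log2)\,\mathbf 1\{s\text{ dropped}\}\sum_ya_zc_zc_z^{\mathrm T}.$$

They satisfy $\log\mathbb Ee^{T_s}\preceq\mathbb Ee^{T_s}-I\preceq\mathbb E[2^{n_s^{(1)}}T_s]$. Moreover,

$$\mathbf 1\{s\text{ dropped}\}\le2^{n_s^{(1)}}\big(2^{-n_s^{(3)}}+2^{-n_s^{(4)}}\big),\qquad a_z\le n_z^{(1)}\mathbf 1\{n_z^{(2)}\ge1\}.$$

Consequently,

$$\mathbb E\big[2^{n_s^{(1)}}\mathbf 1\{s\text{ dropped}\}a_z\big]\le2e^{-4t_s}\cdot4t_ze^{3t_s}\cdot(1\wedge8t_z)\le64e^{-t_*}\omega_z.$$

A second application of Lemma 1 gives

$$\mathbb E\sum(a_z-q_z)\delta_z\le64e^{-t_*}\,\mathbb E\sum\omega_z\delta_z+k/\log2.\tag{9}$$

Choose $t_*$ so that $64e^{-t_*}=c_0/2$. Then (7)–(9) imply $\mathbb E\sum\omega_z\delta_z\lesssim\eta_2$. Using the Cauchy–Schwarz inequality on the cells with $t_z<1$, we conclude that

$$\mathbb E\sum_{\text{heavy}}t_z\delta_z\lesssim\eta_2+\sqrt{N\eta_2}\lesssim k\,r_2(\kappa\nu).\tag{10}$$

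*4) Light strata.* We show that

$$\mathbb E\sum_{\text{light}}t_z\delta_z\lesssim k\,r_1(\kappa\nu).\tag{11}$$

If $\alpha<1$, the sum is at most $t_*k\alpha$, and (11) is immediate. Otherwise $k\le\eta_1$. Let $\mathcal A_z$ be the event $\{n_s^{(1)}=1,\ q_z=1\}$. These events are disjoint within a stratum, and in a light stratum

$$\mathbb P(\mathcal A_z)=t_ze^{-t_s}(1-e^{-8t_z})(1-e^{-8t_s})^2\gtrsim t_z^2t_s^2.$$

Take $T_s=-\sum_y\mathbf 1_{\mathcal A_z}c_zc_z^{\mathrm T}$. Since $e^{-w}\le1-w/2$ on $[0,1]$, we have $\log\mathbb Ee^{T_s}\preceq-\frac12\sum_y\mathbb P(\mathcal A_z)c_zc_z^{\mathrm T}$. On $\mathcal A_z$, the weight of $z$ in (7) is $\rho$. Lemma 1 thus gives

$$\mathbb E\sum_{\text{light}}t_s^2t_z^2\delta_z\lesssim\eta_2/\rho+k\lesssim\eta_1.$$

Let $u_s=\sum_yt_z\delta_z$. Then $u_s\le t_s$ and $u_s^2\le|\mathcal Y|\sum_yt_z^2\delta_z$, so $\mathbb E\sum_{\text{light}}u_s^4\lesssim|\mathcal Y|\eta_1$. By Hölder's inequality, $\mathbb E\sum_{\text{light}}u_s\lesssim|\mathcal S|^{3/4}(|\mathcal Y|\eta_1)^{1/4}$, which is (11).

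*5) Proof of (2).* On $\mathcal E$ we have $\operatorname{dist}(c_z,V)\le2\operatorname{dist}(\hat Dc_z,\hat DV)$. Since $K\le k$, (4) gives

$$\nu_0\Delta(\hat f)=\sum_zt_z\operatorname{dist}^2(c_z,V)\le8\sum_zt_z\delta_z+8\sum_zt_z\|(\hat D-I)c_z\|^2.$$

Each diagonal entry of $\hat D$ has mean 1 and variance at most $1/\nu$. The last sum therefore has expectation at most $\operatorname{tr}(W)/\nu\le k$. Together with (10) and (11), this proves (2). □

### C. Proof of Theorem 2

*1) Blocks.* All three lower bounds use the following layout. Reserve a cell $z_0$, and leave the rest of its stratum empty. Form up to $3k$ disjoint *blocks*. Block $j$ owns two data symbols $x_j^\xi$, $\xi=\pm1$, and $m=\lfloor(|\mathcal S|-1)/(3k)\rfloor\asymp\alpha$ of the other strata. Only its own two symbols occur in those strata. Each stratum contains $b=\lfloor|\mathcal Y|/2\rfloor$ *slots*, which are disjoint pairs of cells indexed by $\upsilon=\pm1$. Note that $mb\asymp\beta$.

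We have $\gamma(\cdot,z_0)=0$, and for $z$ in block $j$,

$$\gamma(x_j^{\pm1},z)=\pm\frac{\mathbb E[\xi|z]-\mathbb E[\xi|s]}{2P(x_j^{\pm1})},\tag{12}$$

with $\gamma(\cdot,z)=0$ elsewhere. Each block thus contributes at most one mode, supported on its own symbols, with squared singular value

$$\theta_j=\frac14\left(\frac1{P(x_j^{+1})}+\frac1{P(x_j^{-1})}\right)\sum_{z\text{ in block }j}P(z)\big(\mathbb E[\xi|z]-\mathbb E[\xi|s]\big)^2.\tag{13}$$

*2) The prior.* Take $2k$ blocks in $k$ pairs. Independently in each pair, declare one block *active* and the other *null* by a fair coin. We construct a random measure $\mu$ and let $P$ be its normalization.

Divide each block into $U$ *units* of $D$ slots, in one of two ways:

- In family I, a unit is a slot, so $U=mb$ and $D=1$. Put $l_0=2$.
- In family II, a unit is a stratum, so $U=m$ and $D=b$. Put $l_0=4$.

For a small absolute constant $c$, set

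$$h=c\,(1\wedge\nu/U),\qquad t=c\min\big\{1,\ \nu/U,\ (hD^2/U)^{1/(2l_0)}\big\}.$$

Given the block types, the units are independent. With probability $h$, a unit is *masking*. Its slots then receive independent Gamma masses of shape $1/D$ and scale 1, each spread evenly over the four points $(\xi,\upsilon)$. Otherwise the unit is *ordinary*, and point $(\xi,\upsilon)$ of slot $i$ has mass

$$\frac t{4D}\left[1+\frac\tau4(\xi+\upsilon e_i)+\frac{\xi\upsilon e_i}{16}\right].\tag{14}$$

To specify $(\tau,e)$, let $\epsilon$ be a vector of independent uniform signs and $\tau_0$ a uniform sign. Let $\tau_1$ equal $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. These are independent, and $\tau_0,\tau_1$ have the same first three moments.

| | Null block | Active block |
|---|---|---|
| Family I | $(0,0)$ | $(0,\epsilon)$ |
| Family II, by a fair coin | $(\tau_0,\epsilon)$ or $(\tau_1,0)$ | $(\tau_1,\epsilon)$ or $(\tau_0,0)$ |

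An ordinary unit has mass $t$, and the bracket in (14) lies in $(0,2)$. In a null block of family I, $\xi$ is uniform in every cell. In family II, the bracket factorizes into a function of $\xi$ and a function of the cell whenever $\tau=\pm1$ or $e=0$. Hence null blocks have $\theta_j=0$, and $K\le k$.

If the units of a block have total mass above $\nu$, delete them. By Markov's inequality this has probability at most $2c$. Finally, in the cell $z_0$, give mass $40\nu$ to each block symbol and spread mass $20n$ evenly over the other symbols. By (3), the total mass lies in $[20n,40n]$. It follows that $P\in\mathcal P_k$ and $P(x_j^\xi)\le3p$.

*3) Indistinguishability.* First ignore deletions, and observe a Poisson process of intensity $\mu$. List the points of one unit in random order. Consider a list of length $l$ that occupies $d$ distinct slots.

A Gamma mass $M$ as above satisfies $\mathbb Ee^{-M}=2^{-1/D}$ and $\mathbb E[M^ie^{-M}]\ge2^{-i-1/D}/D$ for $i\ge1$. A masking unit therefore produces the list with probability at least $8^{-l}D^{-d}/(2\,l!)$.

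An ordinary unit produces it with probability $e^{-t}(t/4D)^l\,\mathbb E\Phi(\tau,e)/l!$, where $\Phi$ is the product of the $l$ brackets. So the active and null probabilities differ by at most $(t/2D)^l/l!$. In family I, the difference is proportional to $\mathbb E\Phi(0,\epsilon)-\Phi(0,0)$. In family II, it is proportional to

$$\mathbb E\big[\Phi(\tau_1,\epsilon)-\Phi(\tau_1,0)-\Phi(\tau_0,\epsilon)+\Phi(\tau_0,0)\big].$$

Both vanish when $d=l$, since $\Phi$ is then affine in each $e_i$. The second also vanishes when $l\le3$, since $\Phi$ has degree at most $l$ in $\tau$. Only lists with $l\ge l_0$ and $d<l$ remain.

Each partition of the $l$ positions into $d$ classes corresponds to at most $4^lD^d$ lists, and there are at most $l!$ partitions in total. The $\chi^2$-divergence of an active unit from a null unit is thus at most

$$\frac1h\sum_{l\ge l_0}l!\,\max_{d<l}\left\{4^lD^d\cdot\frac{(t/2D)^{2l}}{(l!)^2}\cdot2\,l!\,8^lD^d\right\}=\frac2{hD^2}\sum_{l\ge l_0}(8t^2)^l\lesssim\frac{c^4}U.$$

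By independence of the units, and allowing now for deletions, exchanging the types within one pair changes the law of the process by $O(c)$ in total variation.

The process has fewer than $n$ points with probability at most $2^ne^{-10n}<10^{-3}$. Outside this event, its first $n$ points in random order provide the sample from $P$. For small $c$, the laws of the sample under the two assignments of a pair are therefore within $1/8$ in total variation.

*4) The error.* Call an ordinary unit *informative* if $\tau=0$ and $e\ne0$. Let $\mathcal B_j$ be the event that block $j$ is active, is not deleted, and has at least $U/8$ informative units. For small $c$, we have $\mathbb P(\mathcal B_j\mid j\text{ active})\ge7/8$. This follows from Markov's inequality in family I. In family II it follows from Chebyshev's inequality, provided $U$ exceeds an absolute constant.

Consider the unweighted Euclidean projection onto the span of the coordinates of $\hat f$ in $\mathbb R^{\mathcal X}$. Let $\pi_j$ be the sum of its two diagonal entries in block $j$. Then $\pi_j$ depends only on $\hat f$, and $\sum_j\pi_j\le k$. A unit vector supported on block $j$ has squared distance at least $(1-\pi_j)_+$ from the span.

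An informative unit has probability at least $t/(40n)$. By (12), $|\gamma(x_j^\xi,z)|\ge1/(96p)$ on its cells. Since $P(x)\ge p$ for all $x$ and $K\le k$,

$$\Delta(\hat f)\gtrsim\frac{Ut}\nu\sum_{j=1}^{2k}\mathbf 1_{\mathcal B_j}(1-\pi_j)_+.$$

By step 3, the $j$th summand has expectation at least $\frac12\big[\mathbb E(1-\pi_j)_+-\frac14\big]$. Also $\sum_j(1-\pi_j)_+\ge k$. The average error under the prior is therefore $\gtrsim kUt/\nu$.

In family I, $Ut\asymp\nu\wedge r_2(\nu)$. In family II, $Ut\asymp\alpha\wedge\nu\wedge r_1(\nu)$. Finally, $r_1^2\le\alpha r_2$ and $r_2\ge1$. If $r_1>\alpha$ or $\alpha$ is bounded, then $r_1\lesssim r_2$ and family I suffices. Otherwise both families apply, and the larger bound proves the theorem. □

### D. Proof of Proposition 1

Let $D=mb\wedge\lfloor\nu/10\rfloor$. If $D$ is below a large absolute constant, the claimed bound is $O(k/\nu)$ and follows from Theorem 2. Otherwise $D\asymp\beta\wedge\nu$.

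Use $3k$ blocks, with every block symbol of probability $p$, and place the other symbols uniformly in $z_0$. Each of $2k$ *decoy* blocks is uniform on the points of $D$ slots. Each of $k$ *true* blocks uses one slot, with masses $p(1+\vartheta\xi\upsilon)/2$, where $\vartheta^2=10^{-4}D/\nu$. By (13), $\theta_j$ is 0 for a decoy and $\vartheta^2$ for a true block. Thus $P\in\mathcal P_k$.

Let $n_z$ be the cell counts, and $\bar\xi_z,\bar\xi_s$ the sample means of $\xi$. Put $G_j=\sum_zn_z(\bar\xi_z-\bar\xi_s)^2$, summed over block $j$. With probability at least $1-8/\nu$, both symbols of the block occur between $\nu/2$ and $3\nu/2$ times. The empirical version of (13) then gives

$$G_j/(3\nu)\le\hat\theta_j\le G_j/\nu.$$

For a decoy, condition on the observed cells. Then $G_j$ is the squared norm of an orthogonal projection of independent uniform signs. The rank $d$ of this projection is the number of occupied cells minus the number of occupied strata, which is at least the number of fully occupied slots. Each of the $2D$ cells is empty with probability at most $e^{-10}$, so $\mathbb P(d<D/2)\le4e^{-10}$. Conditionally, $G_j$ has mean $d$ and variance at most $2d$. Hence $\hat\theta_j\ge D/(12\nu)$ with probability at least 0.99.

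For a true block, $\mathbb EG_j\le2\nu\vartheta^2+2$. With probability at least 0.99, both its symbols are observed and $\hat\theta_j<D/(12\nu)$.

By Markov's inequality, with probability at least $1/2$ these conclusions hold for at least $k$ decoys and at least $k/2$ true blocks. The empirical Markov component has rank at most $\bar k$, so Fact 1 applies to the empirical distribution. On the observed symbols, $\hat f$ then spans a top $k$-dimensional singular space, and so it vanishes on those true blocks. Consequently $\Delta(\hat f)\ge k\vartheta^2/2\gtrsim k\wedge(N/\nu)$. □

### E. Proof of Proposition 2

Put $L=\lceil\log_2(8\nu)\rceil$, $D=mb\wedge\lfloor\nu/L\rfloor$, and $w=1/(24nL)$. If $D<CL^5$, for a large absolute constant $C$, the claimed bound is $O(k/\nu)$ and follows from Theorem 2. Assume the contrary.

Let $J+L$ be binomial with parameters $2L$ and $1/2$. The laws of $J$ given that it is even and given that it is odd have equal moments below order $2L$. Evaluating the partial fraction expansion of $\prod_{j=-L}^L(u-j)^{-1}$ at $u=\sqrt{-1}$ gives

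$$\mathbb E\Big[\frac1{1+J^2}\Big|\text{even}\Big]-\mathbb E\Big[\frac1{1+J^2}\Big|\text{odd}\Big]=\frac2{4^L}\binom{2L}L\prod_{j=1}^L\frac{j^2}{1+j^2}\gtrsim L^{-1/2}.$$

Take $k$ pairs of blocks, and independently in each pair declare one block even and the other odd by a fair coin. Each of $D$ slots in a block draws an independent $J$ of that parity. Its point $(\xi,\upsilon)$ has probability $wJ^2$ if $\xi=\upsilon$, and $w$ otherwise. Since $Dw(1+L^2)\le p$, we can bring every block symbol up to probability $p$ in $z_0$. Place the other symbols uniformly there. Then $P\in\mathcal P_{2k}$, the marginal $P_X$ is fixed, and (13) becomes

$$\theta_j=\frac wp\sum_{\text{slots}}\Big(J^2-3+\frac4{1+J^2}\Big).$$

The even mean of $\theta_j$ exceeds the odd mean by some $\Gamma\gtrsim(w/p)DL^{-1/2}$. Both standard deviations are at most $(w/p)\sqrt DL^2$, which is at most $\Gamma/16$ for large $C$.

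As a function of one slot, $P=P_0+J^2R$, where $P_0$ is a distribution and $\|R\|_1=4w$. In the expansion of $P^{\otimes n}$, terms with fewer than $L$ factors $R$ have the same mean under both parities. Changing the parity of one slot thus changes the law of the sample, in total variation, by at most

$$\sum_{l\ge L}\binom nl(4wL^2)^l\le\sum_{l\ge L}(e/6)^l\le2^{1-L}.$$

Exchanging the parities within a pair changes it by at most $4D2^{-L}\le1/2$.

The normalized mode of block $j$ in $L^2(P_X)$ is a fixed function. Let $\pi_j\in[0,1]$ be the squared norm of its projection onto the span of $\hat f$. Then $\sum_j\pi_j\le k$, and the total variation bound gives $\mathbb E\sum_{j\text{ even}}\pi_j\le3k/4$, where "even" refers to the type of the block. Furthermore,

$$\Delta(\hat f)\ge\sum_j\big(\mathbf 1\{j\text{ even}\}-\pi_j\big)\theta_j.$$

Replacing each $\theta_j$ by its mean given the type costs at most $k\Gamma/8$ in expectation. What remains is at least $\Gamma(k-\sum_{j\text{ even}}\pi_j)$. Hence

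$$\mathbb E\,\Delta(\hat f)\ge k\Gamma/8\gtrsim\big(k\wedge(N/\nu)\big)L^{-5/2},$$

which implies the claim. □
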